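# Null-Free False Discovery Rate Control without Exchangeability

Claude

*Autonomous unpublished manuscript*

*Abstract:* Target-decoy competition controls the false discovery rate (FDR) without a null distribution, but it relies on a symmetry in the joint law of a target score and its decoys. We remove this requirement by adding a *gate*: an accepted target is set aside if one of its own decoys also passes the cutoff. For independent tests, the gated procedure controls the FDR in finite samples in two new settings. With one decoy, a null target need only be stochastically no larger than its decoy, however the two depend on each other. With several decoys, the scores need only form a stationary sequence ending at the target, with no mixing condition and no inflation of the level. In both settings the original procedure can have FDR arbitrarily close to one. The results follow from a control theorem that contains the theorem of He et al. (2018), and whose condition is necessary as well as sufficient. If the gate removes a fraction $b$ of the accepted targets, a randomized version keeps a fraction $(1-b)^2$ of the discoveries. At the usual levels and for $b\le1/2$, no valid procedure can guarantee more.

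## 1. Introduction

### 1.1 Existing approaches to null-free FDR control

When the null distribution of a score is unknown, false discoveries can be counted with the help of artificial null scores, called decoys or knockoffs (Elias and Gygi, 2007; He et al., 2015; Barber and Candès, 2015). Each test receives a final score and a label, target or decoy. The tests are ranked, and the longest initial list satisfying

$$\frac1r\cdot\frac{\#\text{decoys}+1}{\#\text{targets}\vee1}\le\alpha$$

is accepted. The main theorem of He et al. (2018, Theorem 3) states that the targets in this list have FDR below $\alpha$ under the following condition. Given all final scores, and given the labels and null status of the other tests, a test is exactly $r$ times as likely to be a null decoy as a null target. They verify this for independent variables with exchangeable samples, and note that exchangeability is a strong null hypothesis.

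The condition concerns the joint law of a target and its decoys. It is much stronger than the usual justification for decoys, which is that they are distributed like null targets. The difference matters when samples are serially dependent, or when a control is measured on the same specimen as the case. Equally distributed scores need not win equally often, and the target may win almost always. The recent extensions reviewed in Section 5 still assume exchangeability or a bound on the odds of winning.

### 1.2 The gated approach to FDR control

Our starting point is that equal marginal laws balance a different pair of events. At each threshold, the target is above it and the decoy is not exactly as often as the reverse. We therefore keep only those targets that the cutoff separates from their own decoys.

The difficulty is that the cutoff depends on the data, and the set of separated targets is not monotone in the cutoff. We resolve this by applying the threshold rule twice. The first application fixes a gate, and the second is run on the targets whose decoys do not exceed the gate. The results are as follows.

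* With one decoy, marginal stochastic dominance gives exact FDR control (Theorems 1 and 3).
* With $t-1$ decoys, stationarity gives exact control with $r=t-1$, the value available under exchangeability (Theorems 2 and 3).
* The condition behind these results is necessary (Theorem 4).
* The gate often changes nothing (Theorem 5), and its worst-case cost cannot be reduced (Theorem 6). Serial dependence of any strength is compatible with nearly the power of a known null distribution (Theorem 7).

Section 2 defines the procedures and states the control theorem. Section 3 studies power, and Section 4 gives applications to case-control data. Related works and conclusions follow in Sections 5 and 6. The proofs are in the Supplementary Material at the end.

## 2. The gated target-decoy approach

### 2.1 Problem formulation

There are $m$ tests. Write $H_j=0$ if the $j$th null hypothesis is true and $H_j=1$ otherwise. If a procedure makes $R$ rejections, of which $V$ are true nulls, its false discovery proportion is $\mathrm{FDP}=V/(R\vee1)$, and $\mathrm{FDR}=\mathbb E(\mathrm{FDP})$.

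Test $j$ has $t\ge2$ real scores: the decoys $Y_{j1},\dots,Y_{j,t-1}$ and the target $Y_{jt}$. Large scores count against the null. In place of exchangeability, we assume one of the following for the true nulls.

* **(M) Marginal dominance.** $t=2$, and $\Pr(Y_{j2}>s)\le\Pr(Y_{j1}>s)$ for all $s$.
* **(S) Stationarity.** $(Y_{j1},\dots,Y_{j,t-1})$ and $(Y_{j2},\dots,Y_{jt})$ have the same law.

Exchangeability implies (S). For $t=2$, (S) says only that the two marginal laws agree. The laws are unknown and may differ between tests. The laws of the false nulls are unrestricted.

**Example 1.** Neither assumption is enough for ordinary competition. Let all nulls be true, and put $Y_{jb}=(U_j+b)\bmod N$, with the $U_j$ independent and uniform on $\{0,\dots,N-1\}$. Then (S) holds, and so does (M) if $t=2$. With probability at least $1-m(t-1)/N$, every target beats all its decoys, and no test is labelled as a decoy. For any fixed $t$, $r$ and $\alpha$, taking first $m$ and then $N$ large brings the FDR of the procedure of He et al. (2018) arbitrarily close to one.

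### 2.2 The gated target-decoy procedure

The inputs are a level $\alpha\in(0,1]$, a constant $r>0$, and an optional cap $M$ on the length of the list. The defaults are $r=t-1$ and $M=m$. Thresholds range over $[-\infty,\infty)$, and $\min\emptyset=\infty$.

*Algorithm 1: the gated target-decoy procedure*

1. For each $j$, let $Q_j=\max_{b<t}Y_{jb}$ and $S_j=\max(Y_{jt},Q_j)$. Set $L_j=T$ if $Y_{jt}>Q_j$, and $L_j=D$ otherwise.
2. Let $T(s)=\#\{j:L_j=T,S_j>s\}$ and $D(s)=\#\{j:L_j=D,S_j>s\}$. The gate is
$$G=\min\{s:\ T(s)+D(s)\le M,\ \ D(s)+1\le\alpha rT(s)\}.\tag{2.1}$$
3. Call test $j$ *clear* if $L_j=T$ and $Q_j\le G$. Let $C(s)$ count the clear tests with $S_j>s$.
4. Reject the clear tests with $S_j>\hat s$, where
$$\hat s=\min\{s\ge G:\ D(s)+1\le\alpha rC(s)\}.\tag{2.2}$$

The minima are attained because the counts are right-continuous step functions.

The *ungated procedure* stops after Step 2 and rejects all $T(G)$ targets. With the defaults and no ties, it is the simplified procedure of He et al. (2018) when $t=2$, and the max method of Gimenez and Zou (2019) and Emery et al. (2019) in general.

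For an illustration, take $t=2$, $\alpha=1/3$ and six tests:

| Test | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Target | 9 | 8 | 7 | 6 | 2 | 1 |
| Decoy | 1 | 2 | 1 | 5 | 4 | 3 |

Here $G=4$, and the ungated procedure rejects tests 1–4. The decoy of test 4 exceeds the gate, so test 4 is not clear. Step 4 rejects tests 1–3.

Steps 2–4 make sense for any triples $(L_j,S_j,Q_j)$ with $S_j\in\mathbb R$ and $Q_j\in[-\infty,\infty)$. We also allow an unused label $U$, which is never counted. If every $Q_j=-\infty$ and $M=m$, these steps reduce to the threshold rule of He et al. (2018), for any way of assigning labels.

### 2.3 The randomized procedure

Step 4 compensates for the removed targets by raising the cutoff. A coin can be used instead.

*Algorithm 2: the randomized gated procedure*

Carry out Steps 1–3. If $G<\infty$, then with probability $C(G)/T(G)$ reject all clear tests with $S_j>G$. Otherwise reject nothing.

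### 2.4 Control theorem

The property we need from a true null is

$$r\Pr(L_j=T,\ Q_j\le s<S_j)\ \le\ \Pr(L_j=D,\ S_j>s)\qquad\text{for all }s.\tag{2.3}$$

It places no bound on how often the target wins. It bounds only the wins in which a given threshold separates the target from its decoys.

**Theorem 1.** *Under* (M), *the triple of Step 1 satisfies* (2.3) *with $r=1$.*

**Theorem 2.** *Under* (S), *the triple of Step 1 satisfies* (2.3) *with $r=t-1$. This remains true if the target is lowered and the decoys are raised by arbitrary nonnegative random amounts.*

In the main theorem, the triples are arbitrary and the $H_j$ may be random. Let $\mathcal F_j$ be the $\sigma$-field generated by $(H_i,L_i,S_i,Q_i)$ for $i\ne j$.

**Theorem 3.** *Suppose that for every $j$ and $s$, almost surely,*

$$r\Pr(H_j=0,\ L_j=T,\ Q_j\le s<S_j\mid\mathcal F_j)\ \le\ \Pr(L_j=D,\ S_j>s\mid\mathcal F_j).\tag{2.4}$$

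*Then Algorithms 1 and 2 both have $\mathrm{FDR}<\alpha$, for every $m$ and $M$. Moreover, for every integer $k\ge1$, Algorithm 1 satisfies*

$$\mathbb E\left[\binom Vk\Big/\binom{D(\hat s)+k}{k}\right]<r^{-k},\tag{2.5}$$

*and consequently, for every $c>1$,*

$$\Pr\left(R>0,\ \ \mathrm{FDP}\ge c\alpha+\frac{(k-1)(1+c/r)}{R}\right)\le c^{-k}.\tag{2.6}$$

For independent tests with fixed $H_j$, condition (2.4) is just (2.3) for the true nulls. Thus **both algorithms control the FDR in finite samples under (M) or (S)**. The same holds if the tests are independent, and satisfy (M) or (S), conditionally on a common random effect.

Theorem 3 contains Theorem 3 of He et al. (2018). Index the tests by their sorted positions, and take $S_j=-j$, $Q_j=-\infty$ and $M=m$. Their identity for the conditional odds then implies (2.4), and Algorithm 1 is their procedure.

The condition cannot be weakened.

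**Theorem 4.** *Let $P_0$ be a law of $(L,S,Q)$ that violates* (2.3). *For every $\alpha\in(0,1)$ there is a finite collection of independent tests, in which every true null has law $P_0$, such that Algorithm 1 with $M=m$ has $\mathrm{FDR}>\alpha$.*

So a class of null laws gives FDR control in all independent configurations if and only if each of its members satisfies (2.3).

In particular, the values of $r$ above are sharp. A vector with a single 1 in a uniformly random position, and zeros elsewhere, is stationary and violates (2.3) at $s=0$ for every $r>t-1$. An equal mixture of $(0,\dots,0,1)$ and $(1,\dots,1,0)$ has equal marginals and violates it for every $r>1$. Equal marginals alone therefore do not allow a larger $r$, however many decoys are used.

## 3. Power

Throughout this section, the triples come from Step 1. Let $R_0=T(G)$ be the number of ungated rejections, and let $B=T(G)-C(G)$ be the number of them that are not clear.

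### 3.1 Comparison with the ungated procedure

**Theorem 5.**

(i) *If $B=0$, both algorithms return exactly the ungated list. If $R_0>0$, the mean number of rejections of Algorithm 2, given the scores, is $(R_0-B)^2/R_0\ge R_0-2B$.*

(ii) *Suppose the ungated procedure at a level $\alpha'<\alpha$ makes $R'\ge1$ rejections, and $B\le(1-\alpha'/\alpha)R'$. Then Algorithm 1 makes at least $R'-B$ rejections.*

(iii) *If $Q_1,\dots,Q_m$ are i.i.d. and independent of the target scores, then for every $k$,*

$$\mathbb E\big[B\,\mathbf 1\{R_0\le k\}\big]\le(1+\alpha r)^2k^2/m.$$

In the setting of (iii), with $r$ fixed, suppose the ungated procedure makes $o_P(\sqrt m)$ discoveries. Then the gated and ungated lists are identical with probability tending to one.

### 3.2 The cost cannot be reduced

By Theorem 5(i), Algorithm 2 keeps the fraction $(1-b)^2$ of the discoveries when $B/R_0=b$. No method can guarantee a larger fraction, even if it knows the distribution of the data.

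**Theorem 6.** *Let $t=2$, $r=1$, $M=m$, $\alpha\le1/10$, $b\in(0,1/2]$ and $\varepsilon>0$. There is a law of $(H,Y_1,Y_2)$, with $Y_1$ and $Y_2$ equally distributed given $H=0$, for which the following holds. For $m$ i.i.d. tests, $B/R_0\to b$ in probability, and every sequence of possibly randomized procedures with $\mathrm{FDR}\le\alpha$ satisfies*

$$\limsup_{m\to\infty}\ \mathbb ER/\mathbb ER_0\le(1-b)^2+\varepsilon.$$

### 3.3 Comparison with a known null distribution

The next result allows any dependence among the scores of one test.

**Theorem 7.** *Fix $t$ and $r=t-1$. Suppose the tests are independent, their decoy vectors are identically distributed, and every decoy and every null target has tail function $\bar F$. Let a fixed set of $k$ nulls be false, where $k\to\infty$, $k=o(M)$ and $M=o(m)$. The laws may depend on $m$. Suppose thresholds $s_m$ satisfy*

$$\frac1k\sum_{j:H_j=1}\Pr(Y_{jt}>s_m)\to\beta,\qquad \limsup\frac{m\bar F(s_m)}{k}<\alpha\beta.$$

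*Then Algorithm 1 rejects at least $(\beta-o_P(1))k$ false nulls.*

Algorithm 1 thus matches the power of every deterministic threshold whose limiting FDP is below $\alpha/(1+\alpha)$. For standard normal marginals and shifts of size $(1+\varepsilon)\sqrt{2\log(m/k)}$, its power tends to one, already with a single decoy.

The Benjamini–Hochberg procedure with individual $p$-values cannot do this under (S). A uniformly random cyclic rotation of any fixed score vector is stationary, and equals that vector with probability at least $1/t$. Every nonrandomized $p$-value that is computed from one test's scores and is valid under (S) is therefore at least $1/t$. That procedure then rejects either nothing or at least $m/(\alpha t)$ hypotheses.

## 4. Applications to case-control studies

Let the variables be independent, and let variable $j$ have samples $X_{j1},\dots,X_{jn}$. Theorem 3 gives exact FDR control for each of the following null hypotheses.

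**Serially dependent samples.** List the samples in the order of measurement, with the cases last. The null hypothesis is that this sequence is stationary, which is strictly weaker than exchangeability. Choose any scoring function $f$ on windows of length $w$, and a step $h$ with $w+(t-1)h\le n$. Put

$$Y_{jb}=f\big(X_{j,\,n-(t-b)h-w+1},\dots,X_{j,\,n-(t-b)h}\big),\qquad b=1,\dots,t.$$

The target is the score of the last window, and the decoys are scores of earlier windows. Then (S) holds. The windows may overlap, and the sequence may have long memory or fail to be ergodic.

**Matched samples.** The null hypothesis is that the vector of cases and the vector of controls have the same law, with any dependence between them. For any $f$, use $f(\text{cases})$ as the target and $f(\text{controls})$ as the decoy. Then (M) holds. Swapping observations within pairs would instead require symmetry within pairs.

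**One-sided hypotheses.** Suppose the two groups are independent i.i.d. samples, and the null says that a case is stochastically no larger than a control. Use one permutation decoy and a score that is nondecreasing in the case positions and nonincreasing in the control positions. Given the permutation, the coordinates remain independent. Their laws can only increase stochastically in the case positions and decrease in the control positions. A quantile coupling gives (M).

## 5. Related works

The closest results are Theorem 3 of He et al. (2018) and the Selective SeqStep+ theorem of Barber and Candès (2015). Deng and Fu (2026) extend the guarantee to what they call sub-competition statistics. Barber, Candès and Samworth (2020) and Zou et al. (2020) bound the inflation caused by departures from symmetry, and Zhang (2026) studies dependence between tests. Li and Zhang (2025) use a cumulative symmetry condition for mirrored $p$-values, which corresponds to (2.3) with $Q_j=-\infty$. All these results concern ungated threshold rules, which Example 1 shows to be invalid under (M) and (S).

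Other recent methods make broader use of decoys while keeping a symmetry assumption. Barber and Samworth (2025) prove the bound $1.93\alpha$ for pooled permutation scores by conditioning on the unordered samples. Lee et al. (2026) allow competitions of unequal size with exchangeable scores. Ignatiadis and Roquain (2026) work under group invariance.

For a single stationary sequence, the serial method of Besag and Clifford (1989) and the shift tests of Harris (2020) and Yuan and Shou (2024) give valid $p$-values using shifts on both sides of the target. When the target comes last, the guarantees of Barber and Pananjady (2025) for its rank depend on the strength of the serial dependence. Theorem 3 has no such term.

Several ingredients of our proofs are known. The leave-one-out argument follows Barber, Candès and Samworth (2020). The run probabilities in the proof of Theorem 2 are those behind the recurrence theorem of Kac (1947). The coin in Algorithm 2 is a form of the randomized pruning of Jin and Candès (2023) and Xu and Ramdas (2023). Under the usual symmetry, FDP bounds were obtained by Katsevich and Ramdas (2020) and Luo et al. (2023). To our knowledge, the gate, the necessary and sufficient condition (2.3), exact control under (M) and (S), and the optimal factor in Theorem 6 are new.

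## 6. Conclusion

Exact null-free FDR control does not need exchangeability. After one additional pass through the list, marginal dominance is enough for one decoy, and stationarity is enough for several.

Some limitations remain. Dependence between tests is allowed only through (2.4). Equality of means does not by itself imply (M) or (S). The gate can remove many targets when signals are so dense that the cutoff falls into the bulk of the decoy scores. The power results here are theoretical, and no numerical study is reported.

## Supplementary Material: proofs

### S1. Proofs of Theorems 1 and 2

Drop the index $j$. By Step 1,

$$\{L=T,\ Q\le s<S\}=\{Q\le s<Y_t\},\qquad \{L=D,\ S>s\}\supseteq\{Y_t\le s<Q\}.$$

It therefore suffices to prove

$$r\Pr(Q\le s<Y_t)\le\Pr(Y_t\le s<Q).\tag{S.1}$$

For $t=2$,

$$\Pr(Y_1\le s<Y_2)-\Pr(Y_2\le s<Y_1)=\Pr(Y_2>s)-\Pr(Y_1>s).$$

This is nonpositive under (M), which proves Theorem 1.

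Under (S), the probability $u_l$ that $l$ consecutive scores are all at most $s$ does not depend on their position. For $1\le l<t$,

$$u_l-u_{l+1}=\Pr(Y_1>s,\ Y_2\le s,\dots,Y_{l+1}\le s),$$

so these differences are nonincreasing in $l$. Also,

$$\Pr(Q\le s<Y_t)=u_{t-1}-u_t,\qquad \Pr(Y_t\le s<Q)=u_1-u_t.$$

Hence

$$u_1-u_t=\sum_{l=1}^{t-1}(u_l-u_{l+1})\ge(t-1)(u_{t-1}-u_t),$$

which is (S.1) with $r=t-1$. Lowering the target and raising the decoys shrinks the event on the left of (S.1) and enlarges the event on the right. This proves Theorem 2. ∎

### S2. Proof of Theorem 3

Take regular conditional distributions in (2.4). Both sides are right-continuous in $s$, so almost surely the inequality holds for all $s$ at once. It may therefore be applied at any $\mathcal F_j$-measurable threshold. At $s=\infty$, both events are empty.

Let $N$ be the total number of labels $D$, and let $\nu$ be the smallest value that $N$ takes with positive probability. Fix $k\le m$, since (2.5) is trivial otherwise.

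For a set $J$ of $k$ tests, let $T_J(s)$, $D_J(s)$ and $N_J$ denote the corresponding counts over the tests *outside* $J$. Define

$$\begin{aligned}
G_J&=\min\{s:\ T_J(s)+D_J(s)+k\le M,\ \ D_J(s)+1\le\alpha r(T_J(s)+k)\},\\
C_J(s)&=\#\{i\notin J:\ L_i=T,\ Q_i\le G_J,\ S_i>s\},\\
s_J&=\min\{s\ge G_J:\ D_J(s)+1\le\alpha r(C_J(s)+k)\},\\
W_J&=\mathbf 1\{N_J\ge\nu\}\Big/\binom{D_J(s_J)+k}{k}.
\end{aligned}$$

None of these quantities depends on the tests in $J$. Put $\sigma_J=\min_{j\in J}S_j$. We repeatedly use the following fact: if two sets of thresholds agree below $\sigma_J$, and one has its minimum below $\sigma_J$, then the two minima coincide.

*Step 1: sets of rejected tests.* Suppose Algorithm 1 rejects every test in $J$. Then $G\le\hat s<\sigma_J$. For $s<\sigma_J$, we have $T(s)=T_J(s)+k$ and $D(s)=D_J(s)$, so $G_J=G$.

All tests in $J$ are clear. Thus $C(s)=C_J(s)+k$ for $s<\sigma_J$, which gives $s_J=\hat s$. Furthermore, $Q_j\le G\le s_J$ for $j\in J$, and $N_J=N\ge\nu$ almost surely.

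Summing over the $\binom Vk$ sets of falsely rejected tests yields, almost surely,

$$\binom Vk\Big/\binom{D(\hat s)+k}{k}\ \le\ \sum_{|J|=k}W_J\prod_{j\in J}\mathbf 1\{H_j=0,\ L_j=T,\ Q_j\le s_J<S_j\}.\tag{S.2}$$

*Step 2: replacing targets by decoys.* For $j\in J$, the threshold $s_J$, the weight $W_J$ and all other factors in the product are $\mathcal F_j$-measurable. Apply (2.4) to each $j\in J$ in turn. The expectation of the right side of (S.2) is then at most

$$r^{-k}\,\mathbb E\sum_{|J|=k}W_J\prod_{j\in J}\mathbf 1\{L_j=D,\ S_j>s_J\}.\tag{S.3}$$

*Step 3: the contributing sets share one threshold.* Define, from all the tests,

$$\begin{aligned}
G^*&=\min\{s:\ T(s)+D(s)\le M,\ \ D(s)-k+1\le\alpha r(T(s)+k)\},\\
C^*(s)&=\#\{i:\ L_i=T,\ Q_i\le G^*,\ S_i>s\},\\
s^*&=\min\{s\ge G^*:\ D(s)-k+1\le\alpha r(C^*(s)+k)\}.
\end{aligned}$$

Suppose the product in (S.3) equals one for $J$. Then $G_J\le s_J<\sigma_J$. For $s<\sigma_J$, we have $T_J(s)=T(s)$ and $D_J(s)=D(s)-k$, so $G_J=G^*$. Since $J$ contains no label $T$, it follows that $C_J=C^*$, and hence $s_J=s^*$.

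Every such $J$ is therefore a subset of the $D(s^*)$ decoys above $s^*$, and has weight

$$W_J=\mathbf 1\{N\ge\nu+k\}\Big/\binom{D(s^*)}{k}.$$

The sum in (S.3) is thus at most $\mathbf 1\{N>\nu\}$. Since $\Pr(N>\nu)<1$, this proves (2.5).

*Step 4: error bounds for Algorithm 1.* On $\{R>0\}$, (2.2) gives $D(\hat s)+1\le\alpha rR$. Taking $k=1$ in (2.5),

$$\mathrm{FDR}\le\alpha r\,\mathbb E\frac{V}{D(\hat s)+1}<\alpha.$$

On the event in (2.6), we have $V\ge k-1+c(D(\hat s)+k)/r$. In particular $V\ge k$, and

$$\binom Vk\Big/\binom{D(\hat s)+k}{k}\ge\left(\frac{V-k+1}{D(\hat s)+k}\right)^k\ge(c/r)^k.$$

Markov's inequality and (2.5) give (2.6).

*Step 5: Algorithm 2.* Let $V_G$ count the clear true nulls with $S_j>G$. Repeat Steps 1–3 for these tests with $k=1$, replacing $\hat s$, $s_J$ and $s^*$ by $G$, $G_J$ and $G^*$. This gives $\mathbb E[V_G/(D(G)+1)]<1/r$. Averaging over the coin and using (2.1),

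$$\mathrm{FDR}=\mathbb E\frac{V_G}{T(G)\vee1}\le\alpha r\,\mathbb E\frac{V_G}{D(G)+1}<\alpha.\qquad∎$$

### S3. Proof of Theorem 4

By right-continuity, a violation at $-\infty$ implies a violation at a real threshold. Choose a real $s$ such that

$$a=P_0(L=T,\ Q\le s<S),\qquad d=P_0(L=D,\ S>s)$$

satisfy $d<ra$. Since $\alpha<1$, there is $\kappa>0$ with $d/(\alpha r)<\kappa+a<a/\alpha$.

Take $n$ true nulls with law $P_0$, and add two deterministic groups of false nulls:

* $\lfloor\kappa n\rfloor$ tests with $(L,S,Q)=(T,s+1,s-1)$;
* $\lceil\alpha r(1+\kappa)n\rceil$ tests with $(L,S,Q)=(D,s,s)$.

The second group makes every threshold below $s$ fail in (2.1). At $s$, the decoy count divided by $n$ tends in probability to $d$. The number of targets with $Q\le s<S$, divided by $n$, tends in probability to $\kappa+a$.

Since $d<\alpha r(\kappa+a)$, we have $G=\hat s=s$ with probability tending to one. The FDP therefore tends in probability to $a/(\kappa+a)>\alpha$. Bounded convergence completes the proof. ∎

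### S4. Proof of Theorem 5

(i) If $G=\infty$, all the lists are empty. Otherwise $B=0$ gives $C(G)=T(G)$, so $\hat s=G$ and the coin succeeds with certainty. In general, Algorithm 2 rejects $R_0-B$ tests with probability $(R_0-B)/R_0$.

(ii) Let $G'$ be the gate at level $\alpha'$. Then $G'\ge G$ and $C(G')\ge R'-B\ge(\alpha'/\alpha)R'$. Hence

$$D(G')+1\le\alpha'rR'\le\alpha rC(G').$$

It follows that $\hat s\le G'$ and $R\ge R'-B$.

(iii) Put $q=\min\{m,\lfloor(1+\alpha r)k\rfloor\}$. If $0<R_0\le k$, then (2.1) shows that at most $q$ tests have any score above $G$. A test counted by $B$ has both $Y_{jt}>G$ and $Q_j>G$. It therefore belongs both to the $q$ tests with the largest targets and to the $q$ tests with the largest $Q_j$, where ties are broken independently at random. The second set is uniformly distributed and independent of the first. Their intersection has mean size $q^2/m$. ∎

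### S5. Proof of Theorem 6

Choose $a<\alpha$ close to $\alpha$, and an integer $\ell\ge2$ such that $c=b/(\ell-1)\le a$. Put $\lambda=a/(1-b)<1$. Define the law by the following masses, divided by their total $Z=1+2\alpha-a$.

| (decoy, target) | Total mass | Mass with $H=0$ |
|---|---|---|
| $(0,1)$ | $c/\lambda$ | $c$ |
| $(0,\ell)$ | $(a-c)/\lambda$ | $a-c$ |
| $(i,i+1)$, for each $1\le i<\ell$ | $c$ | $c$ |
| $(\ell,0)$ | $a$ | $a$ |
| $(0,0)$ | $2(\alpha-a)$ | $2(\alpha-a)$ |

In the last column, both coordinates give mass $2\alpha-a$ to the value 0, mass $c$ to each of $1,\dots,\ell-1$, and mass $a$ to $\ell$. The null marginals thus agree.

The label $T$ has total mass 1. The label $D$ has mass $2\alpha-a>\alpha$ above any negative threshold, and mass $a<\alpha$ above zero. So $G=0$ with probability tending to one. Consequently $R_0/m\to1/Z$ and $B/R_0\to(\ell-1)c=b$ in probability.

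Now consider any procedure. Given all scores and its own randomization, a test in the first two rows of the table is null with probability $\lambda$. Every other test is null with probability one. Let $N_1$ count the tests in the first two rows. On $\{R>0\}$, the conditional mean $\phi$ of the FDP satisfies

$$\phi\ge\max\{\lambda,\ 1-(1-\lambda)N_1/R\}.$$

Put $z=RZ/m\in[0,Z]$. Outside an event of probability $o(1)$, we have $N_1Z/m=1-b+o(1)$. Also $(1-\lambda)(1-b)=1-b-a$. Therefore, uniformly in $z$,

$$\frac z\phi\le\frac{(1-b)^2}{a}\quad(0<z\le1-b),\qquad \frac z\phi\le\frac{z^2}{z-(1-b-a)}+o(1)\quad(1-b\le z\le Z).$$

The last fraction is convex on $[1-b,Z]$. Its values at the endpoints are $(1-b)^2/a$ and $Z^2/(2\alpha+b)$.

The first endpoint value is the larger when $a$ is close to $\alpha$, because

$$(2\alpha+b)(1-b)^2>\alpha(1+\alpha)^2.$$

Indeed, the left side is log-concave in $b$, so on $[0,1/2]$ it is at least $\min(2\alpha,1/8)$. The right side is at most $1.21\alpha\le0.121$.

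Taking expectations and using $\mathbb E\phi\le\alpha$ gives

$$\mathbb Ez\le\frac\alpha a(1-b)^2+o(1).$$

Since $\mathbb ER_0\sim m/Z$, choosing $a$ sufficiently close to $\alpha$ proves the theorem. ∎

### S6. Proof of Theorem 7

Choose $\mu$ with $\limsup m\bar F(s_m)/k<\mu<\alpha\beta$. A union bound gives $\Pr(Q_j>s_m)\le r\bar F(s_m)$. By independence between tests and Chebyshev's inequality, with probability tending to one,

$$\#\{j:Q_j>s_m\}\le r\mu k,\qquad \#\{j:H_j=0,\ Y_{jt}>s_m\}\le\mu k.$$

Work on this event. For large $m$, it implies

$$D(s_m)\le r\mu k,\qquad T(s_m)+D(s_m)\le(1+t\mu)k\le M.$$

Let $\mathcal B$ consist of the $M$ tests with the largest $Q_j$, with ties broken at random. The $Q_j$ are i.i.d., so the expected number of false nulls in $\mathcal B$ is $kM/m=o(k)$. At most $M$ tests have a score above $s_m$, and by (2.1) at most $M$ have a score above $G$. Every $j\notin\mathcal B$ therefore satisfies $Q_j\le\min(s_m,G)$.

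Let $\mathcal A$ be the set of false nulls outside $\mathcal B$ with $Y_{jt}>s_m$. Chebyshev's and Markov's inequalities give $|\mathcal A|=(\beta+o_P(1))k$. Every test in $\mathcal A$ is clear and has $S_j>s_m$. Thus, with probability tending to one,

$$D(s_m)+1\le r\mu k+1\le\alpha r|\mathcal A|\le\alpha rC(s_m)\le\alpha rT(s_m).$$

It follows first that $G\le s_m$, and then that $\hat s\le s_m$. All tests in $\mathcal A$ are rejected. ∎
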